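# Rényi Capacity and the Optimal Approximation Factor in Misspecified Universal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classes of memoryless hypotheses can be learned under log-loss when the i.i.d. source lies outside the class. A learner has approximation factor $\kappa$ if its divergence from the source is at most $\kappa$ times that of the best hypothesis, plus a regret. For every class on a standard Borel alphabet and every sample size, we show that the minimax online regret agrees with the well-specified Rényi redundancy of order $\kappa/(\kappa-1)$, up to a factor $1+1/k$ in $\kappa$ and a factor $k+1$ in the regret, for any integer $k\ge1$.

For a class that is totally bounded in total variation, the infimum $\kappa^*$ of the factors allowing sublinear regret is the Hölder conjugate of the order at which the single-letter Rényi capacity becomes infinite. Against sources within divergence $\epsilon$ of such a class, the ordinary per-symbol regret tends to $(\kappa^*-1)\epsilon$. Without total boundedness, no factor allows sublinear regret. The same conclusions hold in batch learning for classes of finite capacity. For example, the densities on $[0,1]^d$, $d\ge2$, with $\|\nabla f\|_1\le1$ have $\kappa^*=d$.

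At factor exactly one, on countable alphabets, the online regret is either always infinite or sublinear. For classes defined by one separable constraint, an explicit series decides which. Finally, restricting the online learner to Bayesian mixtures raises the optimal factor by at most one, and this is sharp.

## I. Introduction

In statistical learning theory, the first question about a hypothesis class is whether it can be learned. For binary classification the answer is finiteness of the VC dimension, whether or not the labels come from the class. Vituri and Feder [1] propose misspecified universal learning under log-loss as an information-theoretic alternative to this theory. The learner competes with a class $\Theta$, while the data come from a larger family $\Phi$. Their main message is that the difficulty of the problem is governed by $\Theta$ rather than by $\Phi$. This leaves open which property of $\Theta$ governs it when $\Phi$ is too large to be learned.

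Much is known at the two extremes. In the well-specified setting, the minimax regret is the capacity $C_n(\Theta)$ [5], whose growth is related to metric entropy [7], [8] and, on countable alphabets, to the tails of the class [10]. For individual sequences, it is the logarithm $\Gamma_n(\Theta)$ of the Shtarkov sum [6]. On a countable alphabet, this is finite exactly when the envelope of the class is summable [9].

The misspecified setting goes back to Takeuchi and Barron [2]. Feder and Polyanskiy [3] and Painsky and Feder [4] expressed its regret as a penalized capacity of $n$ symbols. In [3], and in [1] for batch learning, the regret is placed between the capacity of $\Theta$ and that of a thin shell around $\Theta$. These bounds assume that $\Phi$ is itself learnable. For all i.i.d. sources, [3] shows that compact Gaussian location models have regret $C_n+o(1)$. For a general class, the regret lies between $C_n$ and $\Gamma_n$. This does not decide learnability, since the first can be sublinear while the second is infinite.

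Our first contribution is a converse valid for every class and sample size (Theorem 1). Any learner for misspecified i.i.d. sources can be converted into a code with small *Rényi* redundancy in the *well-specified* setting. The proof trains the learner on a fictitious source, chosen by a fixed-point argument to be the worst source for the predictions it produces.

Our second contribution is a characterization of learnability (Theorems 2 and 3). The optimal approximation factor is determined by total boundedness and by one number, the critical order of the single-letter Rényi capacity. In particular, sublinear online regret against all sources within a fixed positive divergence of $\Theta$ is possible if and only if $\Theta$ is totally bounded and all its Rényi capacities of finite order are finite. Standard Sobolev classes fail this test although they are learnable when well specified.

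We then study factor exactly one, with no bound on the misspecification. On countable alphabets we prove a dichotomy for all classes (Theorem 4) and an exact series test for separable classes (Theorem 5). Finally, we find the largest cost, in approximation factor, of the constrained setting introduced in [1] (Theorem 6).

Several ingredients come from earlier work. Rényi capacity and its minimax theorem are developed in [13]–[15]. Rényi redundancy is studied as an interpolation between average and worst-case regret in [16], [17]. The upper bound in Theorem 1 follows at once from a known variational formula [14], and the new part is the converse. Averaging sequential predictions is a standard device [8]. Letting an equilibrium choose the training distribution is related in spirit to the minimax argument of Moran and Yehudayoff [18]. In total variation, Bousquet, Kane and Moran [11] showed that the optimal factor for finite classes is 2 for improper learners and 3 for proper ones. Ben-David et al. [12] showed that, in that distance, realizable learnability need not imply agnostic learnability.

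Section II defines the problem. Sections III and IV give the results for unconstrained and constrained learners, and Section V concludes. The proofs are in the Appendix.

## II. Formal Problem Definition

### A. Misspecified Setting Definition

Let $\Theta=\{P_\theta\}$ be a nonempty set of distributions on a standard Borel alphabet $\mathcal Y$. We write $P^n$ for the $n$-fold product and use natural logarithms. Put

$$
D(P\|\Theta)=\inf_\theta D(P\|P_\theta),\qquad \Theta_\epsilon=\{P:D(P\|\Theta)\le\epsilon\}.
$$

For an approximation factor $\kappa\ge1$, the online and batch minimax regrets are

$$
F^\kappa_{o,n}(\Theta,\Phi)=\inf_Q\sup_{P\in\Phi}\big[D(P^n\|Q)-\kappa nD(P\|\Theta)\big],
$$

$$
F^\kappa_{b,n}(\Theta,\Phi)=\inf_Q\sup_{P\in\Phi}\big[\mathbb E_P\,D\big(P\|Q(\cdot|Y^{n-1})\big)-\kappa D(P\|\Theta)\big].
$$

For $\kappa=1$ these are the regrets of [1], and we omit the superscript. We omit $\Phi$ when it consists of all $P$ with $D(P\|\Theta)<\infty$. For the remaining sources, a bound in terms of $D(P\|\Theta)$ is vacuous. Thus $F_{o,n}(\Theta)$ is the distribution-free (PAC) regret of [3], restricted to sources at finite divergence.

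Averaging the $n$ conditionals of an online predictor and using convexity gives

$$
F^\kappa_{b,n}(\Theta,\Phi)\le F^\kappa_{o,n}(\Theta,\Phi)/n. \tag{1}
$$

The constrained regret $R^\kappa_{o,n}(\Theta)$ is defined like $F^\kappa_{o,n}(\Theta)$, with $Q$ restricted to Bayesian mixtures $\int P_\theta^n\,\pi_0(d\theta)$. Throughout, *totally bounded* refers to total variation.

### B. Rényi Capacity

For $\alpha>1$, let $D_\alpha(W\|Q)=\frac1{\alpha-1}\log\int w^\alpha q^{1-\alpha}$, with $D_1=D$ and $D_\infty(W\|Q)=\log\operatorname{ess\,sup}_W(w/q)$. We use the same formulas when $Q$ is a sub-probability measure. The Rényi redundancy, or capacity, is

$$
C_{\alpha,n}(\Theta)=\inf_Q\sup_\theta D_\alpha(P_\theta^n\|Q).
$$

It is nondecreasing in $\alpha$ and $n$, and subadditive in $n$. Its endpoints are $C_n=C_{1,n}$ and $\Gamma_n=C_{\infty,n}$.

A prime denotes the Hölder conjugate: $\kappa'=\kappa/(\kappa-1)$ and $1'=\infty$. The central quantity of this paper is

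$$
\kappa^*=\kappa^*(\Theta)=\inf\{\kappa>1:C_{\kappa',1}(\Theta)<\infty\}\in[1,\infty].
$$

It depends only on the distributions of a single symbol.

We use two published results. The first [14, Theorem 30] states that, for $1<\alpha<\infty$,

$$
D_\alpha(W\|Q)=\sup_{V:\,D(V\|W)<\infty}\big[D(V\|Q)-\alpha'D(V\|W)\big]. \tag{2}
$$

The second is the redundancy-capacity theorem for arbitrary classes [5], [15]. For $\alpha=1$, it identifies $C_n$ with the supremum of the mutual information over finitely supported priors. For $1<\alpha<\infty$, it states that

$$
C_{\alpha,n}(\Theta)=\sup_\pi\ \alpha'\log\int\Big(\sum_\theta\pi(\theta)\prod_{t=1}^np_\theta(y_t)^\alpha\Big)^{1/\alpha}d\mu^n. \tag{3}
$$

Here $\pi$ is finitely supported and $\mu$ dominates the hypotheses in its support.

## III. Misspecified Universal Learning

### A. Online Setting

Our first result compares the misspecified regret with a well-specified quantity, without any regularity condition.

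**Theorem 1.** *For every class $\Theta$, every $\kappa\ge1$ and all integers $n,m\ge1$,*

$$
\frac{n}{n+m}\,C_{\lambda',m}(\Theta)\ \le\ F^\kappa_{o,n}(\Theta)\ \le\ C_{\kappa',n}(\Theta),\qquad \lambda=\kappa\Big(1+\frac nm\Big). \tag{4}
$$

*Proof:* See Appendix A.

Taking $m=kn$ and using monotonicity in the sample size gives

$$
\frac{C_{\lambda',n}(\Theta)}{k+1}\le F^\kappa_{o,n}(\Theta)\le C_{\kappa',n}(\Theta),\qquad\lambda=\kappa\Big(1+\frac1k\Big).
$$

By (2), $C_{\lambda',n}$ is the factor-$\lambda$ regret against all laws on $\mathcal Y^n$, including dependent ones. Hence, up to a small change in the factor and a constant multiple in the regret, the independence of the source does not help the learner.

For $\kappa=1$, the theorem adds a family of lower bounds to the usual $F_{o,n}\ge C_n$:

$$
F_{o,n}(\Theta)\ \ge\ \sup_{k\ge1}\frac{C_{k+1,\,kn}(\Theta)}{k+1}. \tag{5}
$$

We next determine which factors allow learning.

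**Theorem 2.** *Let $\Theta$ be any class.*

*(a) If $1\le\kappa<\kappa^*$, then $F^\kappa_{o,n}(\Theta)=\infty$ for every $n$.*

*(b) If $\kappa>\kappa^*$, then*

$$
\lim_{n\to\infty}\frac{F^\kappa_{o,n}(\Theta)}n=\lim_{n\to\infty}\frac{C_{\kappa',n}(\Theta)}n<\infty,
$$

*and this limit is zero when $\Theta$ is totally bounded.*

*(c) If $\Theta$ is not totally bounded, there is $c>0$ such that $F^\kappa_{o,n}(\Theta,\Phi)\ge cn$ for all $n$, all $\kappa$ and all $\Phi\supseteq\Theta$.*

*(d) If $\Theta$ is totally bounded and $0<\epsilon<\infty$, then*

$$
\lim_{n\to\infty}\frac{F_{o,n}(\Theta,\Theta_\epsilon)}n=(\kappa^*-1)\,\epsilon .
$$

*Proof:* See Appendix A.

Part (d) concerns the ordinary regret of [1], with the full $\epsilon$-shell as the data-generating family. Each nat of misspecification costs the learner a further $\kappa^*-1$ nats per symbol, however many samples it sees. The following characterization is immediate from the theorem.

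**Corollary 1.** *The following are equivalent.*

1. *$F_{o,n}(\Theta,\Theta_\epsilon)=o(n)$ for some $\epsilon>0$.*
2. *$F_{o,n}(\Theta,\Theta_\epsilon)=o(n)$ for every finite $\epsilon$.*
3. *$F^\kappa_{o,n}(\Theta)=o(n)$ for every $\kappa>1$.*
4. *$\Theta$ is totally bounded and $C_{\alpha,1}(\Theta)<\infty$ for every finite $\alpha$.*

*Sobolev Classes Example:* Let $s\ge1$ be an integer, $p\ge1$ and $sp<d$. Let $\Theta$ consist of the densities $f$ on $[0,1]^d$ with $\|\nabla^sf\|_{L^p}\le1$. Define $\alpha_0$ by $1/\alpha_0=1/p-s/d$. By the Sobolev and Rellich theorems, $\Theta$ is bounded in $L^{\alpha_0}$ and totally bounded in $L^1$. Taking $Q$ uniform shows that $C_{\alpha_0,1}<\infty$.

Conversely, divide the domain into cubes of side $h$. Any $Q$ gives some cube mass at most $h^d$. The class contains a constant plus a smooth bump on that cube, of height proportional to $h^{s-d/p}$ and mass proportional to $h^{d(1-1/\alpha_0)}$. For this density $f$, data processing gives

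$$
e^{(\alpha-1)D_\alpha(f\|Q)}\ge c\,h^{d(1-\alpha/\alpha_0)},
$$

which is unbounded as $h\to0$ when $\alpha>\alpha_0$. Therefore

$$
\kappa^*=\Big(1-\frac1p+\frac sd\Big)^{-1}.
$$

In particular, $\kappa^*=d$ when $s=p=1$. That class has $C_n=o(n)$ by Theorem 2(b), yet its per-symbol regret over the $\epsilon$-shell tends to $(d-1)\epsilon$.

### B. Batch Setting

A batch learner is not charged for its early predictions. For classes of finite capacity, this does not change the threshold.

**Theorem 3.** *Suppose that $C_1(\Theta)<\infty$.*

*(a) If $1\le\kappa<\kappa^*$, then $F^\kappa_{b,n}(\Theta)=\infty$ for every $n$.*

*(b) If $\Theta$ is totally bounded, then $F^\kappa_{b,n}(\Theta)\to0$ for every $\kappa>\kappa^*$, and $F_{b,n}(\Theta,\Theta_\epsilon)\to(\kappa^*-1)\epsilon$ for $0<\epsilon<\infty$.*

*(c) If $\Theta$ is not totally bounded, then $F^\kappa_{b,n}(\Theta,\Phi)$ is bounded away from zero, uniformly in $n$, $\kappa$ and $\Phi\supseteq\Theta$.*

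*Proof:* See Appendix B.

The capacity assumption cannot be removed. The Gaussian location model on $\mathbb R^d$ has infinite capacity, while its misspecified batch regret tends to zero [19].

### C. Factor One on Countable Alphabets

When $\kappa^*=1$, it remains to decide whether the factor one is attained uniformly over all amounts of misspecification. By (5), a necessary condition is $C_{\alpha,1}(\Theta)=O(\alpha)$. On a countable alphabet, the question reduces to one of finiteness.

**Theorem 4.** *(a) For every class on a countable alphabet, either $F_{o,n}(\Theta)=\infty$ for all $n$, or $F_{o,n}(\Theta)=o(n)$.*

*(b) For every $k\ge1$, there is a class on a countable alphabet with $F_{o,n}(\Theta)=\infty$ for $n\le k$ and $F_{o,k+1}(\Theta)<\infty$.*

*Proof:* See Appendix C.

Part (a) differs from the well-specified setting, where finite redundancy can grow linearly [10]. Part (b) differs from both classical settings, where finiteness is decided at $n=1$.

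We can decide the alternative for a family that includes envelope, moment and sparsity constraints. Let $\mathcal Y=\{0,1,\dots\}$, and let $c_y:[0,1]\to[0,\infty]$, $y\ge1$, be arbitrary functions with $c_y(0)=0$. The corresponding *separable class* is

$$
\Theta=\Big\{p:\ \sum_{y\ge1}c_y(p(y))\le1\Big\}.
$$

With the convention $\sup\emptyset=0$, define

$$
s_y(\tau)=\sup\Big\{x\,e^{-\tau\sqrt{c_y(x)\log(1/x)}}:\ 0<x\le1,\ c_y(x)\le1\Big\}.
$$

**Theorem 5.** *Let $\Theta$ be a separable class. If $\sum_ys_y(\tau)<\infty$ for some $\tau\ge0$, then $F_{o,2}(\Theta)<\infty$ and $F_{o,n}(\Theta)=o(n)$. Otherwise $F_{o,n}(\Theta)=\infty$ for every $n$.*

*Proof:* See Appendix C.

At $\tau=0$ the test is Shtarkov's. The discount at $\tau>0$ reflects the fact that an i.i.d. source sometimes repeats a rare symbol, and the learner gains on the repetition.

*Moment Classes Example:* For weights $3\le w_y\to\infty$, consider the separable classes

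$$
\mathcal M_w=\Big\{p:\sum_{y\ge1}w_yp(y)\le1\Big\},\qquad
\mathcal S_w=\big\{(1-x)\delta_0+x\delta_y:\ y\ge1,\ 0\le x\le1/w_y\big\}.
$$

Both are tight, hence totally bounded. The first consists of the countable mixtures of members of the second, so by convexity their single-letter Rényi capacities coincide. These are finite at order $\alpha$ exactly when some distribution $q$ has $\sup_yw_y^{-\alpha}q(y)^{1-\alpha}<\infty$, that is, when $\sum_yw_y^{-\alpha'}<\infty$.

For $\mathcal S_w$ we have $s_y(\tau)=w_y^{-1}e^{-\tau\sqrt{\log w_y}}$. For $\mathcal M_w$, put $x=v/(w_y\log w_y)$. Then $w_yx\log(1/x)$ is at least $v$ whenever $x\le1/w_y$, and at most $2$ when $v=1$. Thus $s_y(\tau)$ has order $1/(w_y\log w_y)$ for each $\tau>0$, and

$$
F_{o,n}(\mathcal M_w)=o(n)\iff\sum_y\frac1{w_y\log w_y}<\infty .
$$

The table lists four classes $\mathcal M_w$, all with $C_n=o(n)$.

| $w_y$ | $\kappa^*$ | $F_{o,n}$ | $\Gamma_n$ |
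|---|---|---|---|
| $3y^\gamma$, $0<\gamma<1$ | $1/\gamma$ | $\infty$ | $\infty$ |
| $3y$ | $1$ | $\infty$ | $\infty$ |
| $3y\log(ey)$ | $1$ | $o(n)$ | $\infty$ |
| $3y\log^2(ey)$ | $1$ | $o(n)$ | finite |

The third row shows that the change of order in Theorem 1 cannot be avoided. Moreover, for $w_y=3y$, the class $\mathcal S_w$ has sublinear regret and $\mathcal M_w$ has infinite regret. Hence the single-letter Rényi capacities alone cannot decide the case of factor exactly one.

## IV. Constrained Misspecified Universal Learning

In [1, Theorem 11], the restriction to Bayesian mixtures appears as an extra penalty: the divergence from a mixture of sources to the nearest mixture of hypotheses. By convexity, this is at most the average misspecification. That observation leads to a general bound on the constrained factor.

**Theorem 6.** *(a) For every class, every $\kappa\ge1$ and every $\rho>1$,*

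$$
R^{\rho(\kappa+1)}_{o,n}(\Theta)\le\rho\,F^\kappa_{o,n}(\Theta)+(1+\rho)\log2 .
$$

*In particular, if $\Theta$ is totally bounded, then $R^\kappa_{o,n}(\Theta)=o(n)$ for every $\kappa>\kappa^*+1$.*

*(b) For every value of $\kappa^*$ in $[1,\infty)$, there is a totally bounded class with that value for which $R^\kappa_{o,n}(\Theta)=\infty$ for all $n$ and all $\kappa<\kappa^*+1$.*

*Proof:* See Appendix D.

Thus a class can be learnable with every factor above one while Bayesian mixtures need a factor of at least two. This contrasts with the smooth parametric models studied in [1].

## V. Summary

For memoryless hypotheses and i.i.d. sources, the misspecified online regret is bounded on both sides by well-specified Rényi redundancies. Total boundedness and the critical Rényi order determine the optimal approximation factor. For totally bounded classes, they also determine the limiting regret over an $\epsilon$-shell. The same holds in batch learning when the capacity is finite. In this sense the hypothesis class does govern the problem, as [1] proposes, through its Rényi capacities.

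At factor exactly one over all sources, our criterion is complete only for separable classes on countable alphabets. A criterion for general classes at this endpoint remains open. We have not treated supervised learning, or batch learning with infinite capacity.

## Appendix

### A. Misspecified Online Setting Proofs

**Proof of Theorem 1.** For $\kappa>1$, the upper bound follows from (2) with $V=P^n$ and $W=P_\theta^n$. For $\kappa=1$, use $D(V\|Q)\le D(V\|W)+D_\infty(W\|Q)$.

For the lower bound, assume that $F^\kappa_{o,n}(\Theta)<F<\infty$ and put $\alpha=\lambda'$. Choose $Q$ such that

$$
D(P^n\|Q)\le\kappa nD(P\|P_\theta)+F\qquad\text{for all }P,\theta. \tag{6}
$$

*Step 1: finite alphabets.* By mixing in a small multiple of the uniform distribution, we can choose $Q$ strictly positive. For $x=x^n\in\mathcal Y^n$, define

$$
q_x(y)=\prod_{t=1}^nQ(y|x^{t-1})^{1/n},\qquad
\bar Q(y^m)=\sum_xQ(x)\prod_{i=1}^mq_x(y_i).
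$$

By the arithmetic-geometric mean inequality, each $q_x$ has mass at most one. Hence so does $\bar Q$.

For a distribution $P$ on $\mathcal Y$, put

$$
r_P(y)=\exp\mathbb E_{X\sim P^n}\log q_X(y).
$$

Since $X_t$ is independent of $X^{t-1}$, the chain rule gives

$$
nD(P\|r_P)=D(P^n\|Q). \tag{7}
$$

Changing measure from $Q$ to $P^n$ in the definition of $\bar Q$ and applying Jensen's inequality gives, for every $P$ and $y^m$,

$$
\bar Q(y^m)\ge e^{-D(P^n\|Q)}\prod_{i=1}^mr_P(y_i). \tag{8}
$$

Now fix $\theta$. The map

$$
P\longmapsto\frac{p_\theta^\alpha\,r_P^{1-\alpha}}{\sum_yp_\theta(y)^\alpha r_P(y)^{1-\alpha}}
$$

is continuous from the simplex to itself. By Brouwer's theorem it has a fixed point $P$, and $P\ll P_\theta$. Take logarithms in the fixed-point equation and average under $P$. Since $\alpha'=\lambda$, this gives

$$
D_\alpha(P_\theta\|r_P)=D(P\|r_P)-\lambda D(P\|P_\theta).
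$$

Using (8), then (7) and $m\lambda=(n+m)\kappa$, and finally (6), we obtain

$$
\begin{aligned}
D_\alpha(P_\theta^m\|\bar Q)
&\le D(P^n\|Q)+mD_\alpha(P_\theta\|r_P)\\
&=\frac{n+m}n\big[D(P^n\|Q)-\kappa nD(P\|P_\theta)\big]
\le\frac{n+m}nF .
\end{aligned}
$$

The measure $\bar Q$ does not depend on $\theta$, and normalizing it can only decrease the divergence. Thus $C_{\alpha,m}\le(1+m/n)F$.

*Step 2: general alphabets.* Fix a finitely supported prior $\pi$. Let $\mu$ be the average of the hypotheses in its support, so that their densities $p_\theta$ are bounded. Partition $\mathcal Y$ into finitely many cells, on each of which all these densities vary by at most $\delta$. Denote the induced distributions on cells by hats.

Given $\hat P\ll\hat P_\theta$, lift it to $P=\sum_A\hat P(A)P_\theta(\cdot|A)$, where $A$ ranges over the cells. Then

$$
D(P\|P_\theta)=D(\hat P\|\hat P_\theta),\qquad D(\hat P^n\|\hat Q)\le D(P^n\|Q).
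$$

So the quantized finite class has regret at most $F$. By Step 1, the expression in (3) for this class, with prior $\pi$ and sample size $m$, is at most $(1+m/n)F$.

As $\delta\to0$, the cell averages of the densities converge uniformly to the densities. The same bound therefore holds before quantization. Take the supremum over $\pi$ and let $F$ decrease to $F^\kappa_{o,n}(\Theta)$. ∎

The lower bounds over a shell use rare contamination of a hypothesis.

**Lemma 1.** *Suppose that $C_1(\Theta)<\infty$ and $1<\kappa_0<\kappa^*$. For every $n$ and $\epsilon>0$, there are a finitely valued random index $J$ and sources $P_J\in\Theta_\epsilon$ such that $Y^n\sim P_J^n$ satisfies*

$$
I(J;Y_t|Y^{t-1})\ge\kappa_0\epsilon,\qquad t=1,\dots,n.
$$

*Proof.* Choose $\kappa_0<\kappa_1<\kappa_2<\kappa^*$. We claim that $C_1(\Theta_r)\ge\kappa_1r$ for arbitrarily large integers $r$.

Suppose not. Then for all $r\ge r_0$ there is $Q_r$ with $D(P\|Q_r)\le\kappa_1r$ on $\Theta_r$. Let

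$$
Q=\sum_{r\ge r_0}\frac{r_0}{r(r+1)}Q_r .
$$

For any $P$ at finite divergence, the choice $r=\max(r_0,\lceil D(P\|\Theta)\rceil)$ gives

$$
D(P\|Q)\le\kappa_1r+2\log(r+1)\le\kappa_2D(P\|\Theta)+\text{const}.
$$

By (2), $C_{\kappa_2',1}(\Theta)<\infty$. This contradicts $\kappa_2<\kappa^*$ and proves the claim.

For such an $r$, the redundancy-capacity theorem gives a finitely valued $J$ and distributions $W_J\in\Theta_r$ such that $Z\sim W_J$ has $I(J;Z)\ge\kappa_1r-1$. Choose $\theta_J$ with $D(W_J\|P_{\theta_J})\le r+1$, and set

$$
a=\frac{\epsilon}{r+1},\qquad P_J=(1-a)P_{\theta_J}+aW_J .
$$

For large $r$ we have $a<1$, and $P_J\in\Theta_\epsilon$ by convexity.

Let $S_i$ indicate that $Y_i$ was drawn from $W_J$, and let $h$ be the binary entropy. The indicators are independent of $J$. Conditioning on them, and keeping only the event $S^t=(0,\dots,0,1)$, gives

$$
\begin{aligned}
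I(J;Y_t|Y^{t-1})&\ge I(J;Y_t|Y^{t-1},S^t)-nh(a)\\
&\ge a(1-a)^{t-1}I(J;Z|X^{t-1})-nh(a).
\end{aligned}
$$

Here $X^{t-1}\sim P_{\theta_J}^{t-1}$ is independent of $Z$ given $J$. Moreover,

$$
I(J;Z|X^{t-1})\ge I(J;Z)-I(J;X^{t-1})\ge\kappa_1r-1-nC_1(\Theta).
$$

As $r\to\infty$, the resulting lower bound tends to $\kappa_1\epsilon>\kappa_0\epsilon$ for every $t\le n$. ∎

Under any prior, the average divergence of a predictor is at least the corresponding mutual information. Hence, when $C_1(\Theta)<\infty$, Lemma 1 gives for every $n$

$$
F^\kappa_{b,n}(\Theta,\Theta_\epsilon)\ge(\kappa^*-\kappa)\epsilon,\qquad
F^\kappa_{o,n}(\Theta,\Theta_\epsilon)\ge n(\kappa^*-\kappa)\epsilon. \tag{9}
$$

These bounds also hold when $\kappa^*=1$, because the regrets are nonnegative.

**Proof of Theorem 2.** (a) Choose $m$ so large that $\lambda=\kappa(1+n/m)<\kappa^*$. Then $C_{\lambda',m}\ge C_{\lambda',1}=\infty$, and (4) applies.

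(b) By subadditivity, $g(\kappa)=\lim_nC_{\kappa',n}/n$ exists and is finite on $(\kappa^*,\infty)$. By (2), $D_{\kappa'}(P_\theta^n\|Q)$ is jointly convex in $(\kappa,Q)$. Hence $C_{\kappa',n}$ is convex in $\kappa$. So $g$ is convex, and therefore continuous on this interval.

Letting $m\to\infty$ in (4) gives $F^\kappa_{o,n}/n\ge g(\kappa+\delta)$ for every $\delta>0$. Together with the upper bound in (4), this shows that $F^\kappa_{o,n}/n\to g(\kappa)$.

Suppose now that $\Theta$ is totally bounded, and put $\alpha=\kappa'$. Since $\kappa>\kappa^*$, there are $\beta>\alpha$ and a probability measure $\mu$ for which the densities $p_\theta$ are bounded in $L^\beta(\mu)$. By interpolation between $L^1$ and $L^\beta$, they are totally bounded in $L^\alpha(\mu)$.

For $0<\delta<1$, take a $\delta^2$-net $p_1,\dots,p_M\in\Theta$ in that norm, and put $q_j=(p_j+\delta)/(1+\delta)$. If $\|p_\theta-p_j\|_\alpha\le\delta^2$, Minkowski's inequality gives

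$$
\Big(\int p_\theta^\alpha(p_j+\delta)^{1-\alpha}d\mu\Big)^{1/\alpha}\le1+\delta^{-1/\kappa}\delta^2\le1+\delta .
$$

Thus $D_\alpha(p_\theta\|q_j)\le(1+\kappa)\delta$. The uniform mixture of the products $q_j^n$ shows that $C_{\alpha,n}\le\log M+n(1+\kappa)\delta$. Hence $g(\kappa)=0$.

(c) There are infinitely many hypotheses whose pairwise affinities $\int\sqrt{p_ip_j}$ are at most some $\eta\in(0,1)$. For any $Q$, the Cauchy–Schwarz inequality gives

$$
\sum_{i=1}^M\int\sqrt{dP_i^n\,dQ}\le\sqrt{M+M^2\eta^n}.
$$

Since $D(V\|Q)\ge-2\log\int\sqrt{dV\,dQ}$, some $i$ has $D(P_i^n\|Q)\ge-\log(1/M+\eta^n)$. Letting $M\to\infty$ gives $F^\kappa_{o,n}(\Theta,\Phi)\ge C_n\ge n\log(1/\eta)$.

(d) If $C_1(\Theta)=\infty$, both sides are infinite. Otherwise (9) gives the lower bound. For every $\kappa>\kappa^*$,

$$
F_{o,n}(\Theta,\Theta_\epsilon)\le F^\kappa_{o,n}(\Theta)+n(\kappa-1)\epsilon,
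$$

so part (b) gives the upper bound. ∎

### B. Misspecified Batch Setting Proofs

**Proof of Theorem 3.** Part (a) follows from (9) by letting $\epsilon\to\infty$. Part (b) follows from (1), (9) and Theorem 2.

For (c), take infinitely many hypotheses at pairwise $L^1$ distance at least $\eta>0$. Suppose that a batch predictor has regret at most $\eta^2/16$. By Pinsker's and Markov's inequalities, under each hypothesis its output is at distance less than $\eta/2$ from that hypothesis with probability at least $1/2$. Fano's inequality, applied to $M$ of the hypotheses, gives

$$
(n-1)C_1(\Theta)\ge\tfrac12\log M-\log2 .
$$

This fails for large $M$. ∎

### C. Countable Alphabet Proofs

On a countable alphabet, it suffices to verify (6) for finitely supported $P\ll P_\theta$. Indeed, conditioning $P$ on increasing finite sets preserves $D(P\|P_\theta)$ in the limit, and $D(P^n\|Q)$ is lower semicontinuous.

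We also have the penalized capacity formula of [3], [4], in the form

$$
F_{o,n}(\Theta)=\sup_\pi\big[H(Y^n)+n\,\mathbb E\log p_\theta(Y_1)\big]. \tag{10}
$$

Here $\pi$ is a finitely supported prior on such pairs $(P,\theta)$, and $Y^n\sim P^n$. For finitely many pairs, this is the finite minimax theorem. The general case follows from the finite intersection property: the sub-probabilities on $\mathcal Y^n$ are compact under pointwise convergence, and each pair imposes a closed constraint.

**Proof of Theorem 4.** (a) Suppose that a predictor $Q$ on $\mathcal Y^k$ has regret at most $F<\infty$. Fix an integer $K\ge2$. Choose $\eta>0$ so small that

$$
F+\log2-2^{-k}\log(1/\eta)\le-kK,
$$

and a finite set $B$ with $Q((B^c)^k)\le\eta$.

Take any prior in (10). For each source $P$, put $a=\max(1,\lceil KP(B^c)\rceil)/K$ and write

$$
P=(1-a)P(\cdot|B)+aW ,
$$

where the first term is absent if $a=1$. Then $W$ is a distribution, and $W(B^c)\ge1/2$ whenever $a\ge2/K$.

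Generate the sample from this decomposition. Let $Z_1,\dots,Z_N$ be the symbols drawn from $W$, regarded as the start of an infinite sample from $W$. Let $\hat Y^n$ be the sample with these symbols replaced by a blank. Then

$$
H(Y^n)\le\log K+H(\hat Y^n|a)+H(Z^N|N,a).
$$

The type of $\hat Y^n$ is a sufficient statistic and takes at most $(n+1)^{|B|}$ values. Hence

$$
H(\hat Y^n|a)\le|B|\log(n+1)+n\,\mathbb E\big[h(a)+(1-a)H(P(\cdot|B))\big].
$$

For each value of $a$, define the following quantity conditionally on that value:

$$
f_a(j)=H(Z^j|a)+j\,\mathbb E[\log p_\theta(Z_1)|a].
$$

Given $a$, the count $N$ is binomial with mean $na$ and is independent of $(P,\theta)$. Since $D(P(\cdot|B)\|P_\theta)\ge0$, the bracket in (10) is therefore at most

$$
\log K+|B|\log(n+1)+\mathbb E\big[nh(a)+f_a(N)\big].
$$

The sequence $(Z_j)$ is exchangeable given $a$, so $f_a$ is concave, with $f_a(0)=0$. Extend it by linear interpolation. For $n\ge kK$ we have $na\ge k$, and thus

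$$
\mathbb E[f_a(N)|a]\le f_a(na)\le\frac{na}kf_a(k).
$$

Coding $Z^k$ with $Q$ shows that $f_a(k)\le F$. If $a\ge2/K$, use instead the sub-probability $\frac12Q\cdot(1+\eta^{-1}\mathbf 1_{(B^c)^k})$. All $k$ symbols lie outside $B$ with probability at least $2^{-k}$, so $f_a(k)\le-kK$. For these values of $a$, it follows that $h(a)+af_a(k)/k<0$. Consequently,

$$
\limsup_{n\to\infty}\frac{F_{o,n}(\Theta)}n\le h(1/K)+\frac F{kK}.
$$

Let $K\to\infty$.

(b) Choose primes $b_j$ with $\log b_j\ge j^{k+1}$. The alphabet consists of a symbol $0$ and disjoint copies of the planes $\mathbb F_{b_j}^2$, $j\ge1$. For each polynomial $f$ over $\mathbb F_{b_j}$ of degree less than $k$, the hypothesis $(j,f)$ puts mass $b_j^{-2}$ on each point of the graph of $f$, and the remaining mass on $0$.

Let $n\le k$. In (10), choose $j$ uniformly from $\{1,\dots,M\}$, choose $f$ uniformly, and let $P$ be uniform on its graph. The values of $f$ at up to $k$ distinct points are independent and uniform. Thus, for each $j$,

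$$
H(Y^n|j)\ge2n\log b_j-\binom n2\frac{\log b_j}{b_j}.
$$

It follows that $F_{o,n}\ge\log M-n^2$ for every $M$.

Now let $n=k+1$. Let $\nu_j$ be the equal mixture of $\delta_0$ and the uniform distribution on the $j$th plane. Let $G_j$ be the law of $n$ uniform draws from the graph of a uniformly chosen $f$. Use

$$
Q=\tfrac13\delta_{0^n}+\tfrac13\sum_j2^{-j}(\nu_j^n+G_j).
$$

Any $n$-tuple lying on a graph has $G_j$-probability at least $b_j^{-k-n}=b_j^{1-2n}$. So, on the support of the hypothesis $p=(j,f)$,

$$
\log\frac{p^n}{Q}\le\log(3\cdot2^n)+j\,\mathbf 1\{\text{some symbol is not }0\}-(\log b_j)\,\mathbf 1\{\text{no symbol is }0\}.
$$

For $P\ll p$ with $a=1-P(0)$, the expectation is at most $\log(3\cdot2^n)+n(aj)-(aj)^n$. This is bounded in $a$ and $j$, because $n\ge2$. ∎

**Proof of Theorem 5.** *Convergent case.* Put $s_0=1$, $s_y=s_y(\tau)$ and $S=\sum_{y\ge0}s_y$. Let $Q(y,z)$ be proportional to $s_ys_z$ for $y\ne z$, and to $s_y$ for $y=z$. For $p\in\Theta$ and finitely supported $P\ll p$,

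$$
D(P^2\|Q)-2D(P\|p)\le\log(S^2+S)+\sum_y\Big[2P(y)\log\frac{p(y)}{s_y}-P(y)^2\log\frac1{s_y}\Big].
$$

The terms with $p(y)\le s_y$ are nonpositive. For the others, the definition of $s_y$ gives

$$
\log\frac{p(y)}{s_y}\le\tau\sqrt{c_y(p(y))\log(1/s_y)},
$$

so each is at most $\tau^2c_y(p(y))$ by completing the square. Thus $F_{o,2}\le\log(S^2+S)+\tau^2$, and Theorem 4 gives sublinearity.

*Divergent case.* Suppose that some $Q$ on $\mathcal Y^n$ has regret at most $F<\infty$, and let $Q_1$ be its first marginal. If $c_y(x)\le1$, the hypothesis $(1-x)\delta_0+x\delta_y$ gives $x\log(1/Q_1(y))\le F+\log2$. Hence the admissible values of $x$ tend to zero uniformly as $y\to\infty$.

Fix a large $\tau$. For each $y$ with $s_y(\tau)>0$, choose $x_y$ attaining at least half of the supremum. Write $c_y$ for $c_y(x_y)$, and define

$$
L_y=\log\frac1{x_y},\qquad \Delta_y=\tau\big(1+\sqrt{c_yL_y}\big),\qquad q_y=x_ye^{-\Delta_y},
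$$

$$
u_y=\frac{\Delta_y}{8n(L_y+\Delta_y)},\qquad \pi_y=\frac{q_y}{u_y}.
$$

For large $y$ we have $u_y\ge1/(8n(L_y+1))\ge x_y$, and so $\pi_y\le1$.

The series $\sum q_y\Delta_y$ diverges and its terms are at most one. We can therefore choose a finite set $T$ of such large indices with

$$
V=\sum_{y\in T}q_y\Delta_y\in[\sqrt\tau,\sqrt\tau+1].
$$

We can also require that either $c_y\le1/2$ throughout $T$, or $c_y>1/2$ throughout $T$. Since $\Delta_y\ge\tau$ and $c_yL_y\le\Delta_y^2/\tau^2$,

$$
\sum_T\pi_yu_y\le\frac V\tau,\qquad
\sum_T\pi_yc_y=8n\sum_Tq_y\Big(\frac{c_yL_y}{\Delta_y}+c_y\Big)\le\frac{16nV}\tau. \tag{11}
$$

Both bounds tend to zero as $\tau\to\infty$.

Form a random set $A\subseteq T$ by including each $y$ independently with probability $\pi_y$. Call $A$ *good* if $\sum_Ac_y\le1$ and $U=\sum_Au_y\le1/2$. A set containing $y$ is good whenever the two sums over its other elements are at most $1/2$ and $1/4$, respectively. (If all $c_y>1/2$, it then has no other elements.) By (11) and Markov's inequality, $\Pr(A\text{ good}\mid y\in A)\ge1/2$ for large $\tau$.

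If $A$ is good, put $P(y)=u_y$ and $p(y)=x_y$ on $A$, with the remaining mass at $0$. Otherwise put $P=p=\delta_0$. In both cases $p\in\Theta$ and $p(0)\ge1/2$. Setting $q_0=1$, we obtain

$$
\mathbb E\sum_yP(y)\log\frac{p(y)}{q_y}\ge\frac V2-\log2. \tag{12}
$$

It remains to bound the gain of $Q$ over the product measure $q^n$. Let $\tilde P(0)=1$ and $\tilde P(y)=u_y\mathbf 1\{y\in A\}$. On $(T\cup\{0\})^n$, let $M=\mathbb E\tilde P^n$, so that $M\ge\mathbb EP^n$. If $N_y$ counts the occurrences of $y$, then

$$
\frac M{q^n}=\prod_{y\in T}\pi_y^{-(N_y-1)_+}\ge1 .
$$

Using $M\log_+(Q/M)\le Q$ and $(N_y-1)_+\le\binom{N_y}2$, we get

$$
\begin{aligned}
\mathbb E\sum P^n\log\frac Q{q^n}
&\le\sum M\log_+\frac Q{q^n}\le1+\sum M\log\frac M{q^n}\\
&\le1+\binom n2\sum_{y\in T}\pi_yu_y^2\log\frac1{\pi_y}\;\mathbb E[e^{nU}\mid y\in A].
\end{aligned}
$$

Since $nu_y\le1/8$, the conditional expectation is at most $\exp(1/8+2nV/\tau)$, which is at most $2$ for large $\tau$. Also $\log(1/\pi_y)\le L_y+\Delta_y$. The gain is therefore at most $1+nV/8$. Together with (12), this gives

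$$
F\ge\tfrac38nV-n\log2-1 .
$$

Since $V\ge\sqrt\tau$, this is a contradiction for large $\tau$. ∎

### D. Constrained Misspecified Setting Proofs

**Proof of Theorem 6.** (a) Let $F^\kappa_{o,n}(\Theta)<F<\infty$, and let $Q_0$ satisfy (6). Take finitely many pairs $(P_i,\theta_i)$ with $d_i=D(P_i\|P_{\theta_i})<\infty$, and a prior $\pi$ on their index $J$. For $Q_\pi=\sum_i\pi_iP_{\theta_i}^n$, convexity and (6) give

$$
\sum_i\pi_iD(P_i^n\|Q_\pi)=I(J;Y^n)+D\Big(\sum_i\pi_iP_i^n\,\Big\|\,Q_\pi\Big)\le F+(\kappa+1)n\sum_i\pi_id_i .
$$

By the minimax theorem, one finite mixture $Q$ of hypotheses satisfies

$$
D(P^n\|Q)\le(\kappa+1)nD(P\|P_\theta)+F \tag{13}
$$

for all the chosen pairs.

Every finite mixture of hypotheses has divergence at most $F$ from $Q_0$. Their densities are therefore uniformly integrable, and their closure $\mathcal K$ in $L^1(Q_0)$ is weakly compact. Each constraint (13) defines a convex, norm-closed, and hence weakly closed, subset of $\mathcal K$. So some $Q\in\mathcal K$ satisfies (13) for all pairs.

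It remains to replace $Q$ by a Bayesian mixture. Put $\beta=\rho'$. Choose finite mixtures $Q_j$ so close to $Q$ that their densities satisfy $Q(q_j<q/2)\le2^{-\beta j}$, and let $\bar Q=\sum_{j\ge1}2^{-j}Q_j$. The set on which $j$ is the first index with $q_j\ge q/2$ has $Q$-measure at most $2^{-\beta(j-1)}$. On that set, $q/\bar q\le2^{j+1}$. Hence

$$
\int(q/\bar q)^{\beta-1}dQ\le\sum_{j\ge1}2^{(\beta-1)(j+1)-\beta(j-1)}=2^{2\beta-1},
$$

that is, $D_\beta(Q\|\bar Q)\le(1+\rho)\log2$. By (2),

$$
D(P^n\|\bar Q)\le\rho D(P^n\|Q)+(1+\rho)\log2 .
$$

Combining this with (13) proves the inequality. The last assertion follows from Theorem 2(b).

(b) For $0<\gamma\le1$, take the hypotheses $p_y=(1-x_y)\delta_0+x_y\delta_y$, with $x_y=y^{-\gamma}/2$ and $y\ge1$. This class is totally bounded. As in Section III-C, it has $\kappa^*=1/\gamma$.

Any prior has $\pi_0(y)\le1/y$ for infinitely many $y$. For such a $y$, let $P=(1-a)\delta_0+a\delta_y$. A sequence containing $y$ exactly $N\ge1$ times has mixture probability at most $x_y^N/y$. Thus

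$$
D(P^n\|Q)\ge\big[1-(1-a)^n+na\gamma\big]\log y-n\log2,
$$

while $D(P\|p_y)\le a\gamma\log y+\log2$. In the resulting lower bound on the regret, the coefficient of $\log y$ is $na(1+\gamma-\kappa\gamma)+O(a^2)$. If $\kappa<1+1/\gamma$, it is positive for a small fixed $a$. Letting $y\to\infty$ completes the proof. ∎
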